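# Path Complexes of Order $d$ Identify All Graphs of Circumference at Most $d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on path complexes exchanges features between simple paths of consecutive lengths. Its expressive power is measured by the Path Weisfeiler-Lehman (PWL) test, which is known to be strictly more powerful than the WL test. We prove that, for every $d\ge2$, PWL on paths with at most $d$ edges identifies every graph that has no cycle longer than $d$. The bound is optimal for every $d$, already for connected planar graphs of maximum degree three. In particular, the untruncated test distinguishes all non-isomorphic graphs, although its paths are unoriented, have only two faces, and start with the same color. The theorem extends to connected graphs with vertex labels, with one unavoidable exception: in a regular graph with exactly two labels, the test may fail to notice that the labels have been exchanged.

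## 1 Introduction

Standard graph neural networks (GNNs) cannot separate graphs that the Weisfeiler-Lehman (WL) test confuses (Xu et al., 2019; Morris et al., 2019). One remedy is to lift the graph to a complex and pass messages between its cells. Paths are natural cells for molecules, since bonds, bond angles and dihedral angles are supported on paths with one, two and three edges.

Path Complex Message Passing (PCMP) follows this approach (Anonymous, n.d.). Its main expressivity theorem states that the associated PWL test is strictly more powerful than WL (Theorem 3.9 of that paper). This comparison does not say which graphs the test determines, or how long the paths must be. The second question matters because the number of paths can grow exponentially with their length.

In this work we give a sharp answer in terms of the longest cycle. The main difficulty is that PWL has no notion of orientation: a path receives the messages from its two ends as a single multiset. This does lose information. In $K_4$ minus an edge, a 2-path that spans a triangle and an induced 2-path receive the same stable color (Example A.5). We show that the graph as a whole is nevertheless determined. Our contributions are the following.

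1. PWL of order $d$ distinguishes each graph of circumference at most $d$ from every non-isomorphic graph. Nothing is assumed about the second graph.
2. The bound $d$ cannot be replaced by $d+1$, for any $d\ge 2$.
3. Untruncated PWL is a complete isomorphism test. Hence it is strictly more powerful than $k$-WL for every $k$.
4. For connected vertex-labeled graphs, the only possible ambiguity is an exchange of two labels on a regular graph, and this ambiguity occurs.

## 2 Related Work

**Topological Deep Learning** Simplicial and cellular WL tests were introduced by Bodnar et al. (2021a;b). The closest earlier results are those of Truong & Chin (2024) and Anonymous (n.d.). Truong and Chin introduced a PWL test in which deleting an interior vertex may also produce a face. They prove that it is at least as powerful as the simplicial test and the ring-based cellular test, and that it separates some graphs that 3-WL does not. We study the test of Anonymous (n.d.), in which only end vertices are deleted. Both papers compare PWL with incomplete tests, whereas we prove identification.

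**Path-Based Graph Neural Networks** Michel et al. (2023) and Graziani et al. (2024) update a vertex from the ordered paths that start at it, and obtain tests stronger than WL. The loopy WL test of Paolino et al. (2024) counts short cycles and homomorphisms from cactus graphs with short cycles. These models read each path as an ordered sequence, which PWL cannot do.

**Graph Identification** No fixed level of the $k$-WL hierarchy identifies all graphs (Cai et al., 1992). A graph of circumference $d\ge3$ has treewidth at most $d-1$ (Birmelé, 2003), so it is identified by the $(d-1)$-dimensional folklore WL test (Kiefer & Neuen, 2019). That test colors all ordered $(d-1)$-tuples and is given their induced subgraphs at the start, so the result does not transfer to PWL. Recovering a graph from its paths of one length is studied through the path graphs of Broersma & Hoede (1989), and is not always possible; see Li & Liu (2007). The sliding move used below also appears in Demaine et al. (2019).

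## 3 Path Weisfeiler-Lehman Test of Bounded Order

All graphs are finite, simple and undirected. The results of this section are proved in Appendix C, using Appendices A and B.

### 3.1 Truncated Path Complex

**Definition 3.1 (Path complex of order $d$).** An *$n$-path* of $G$ is a sequence $v_0\cdots v_n$ of distinct vertices in which consecutive vertices are adjacent. It is identified with its reverse, and its *length* is $n$. The complex $P^d_G$ consists of all paths of length at most $d$. A path of positive length has two *faces*, obtained by deleting one end vertex. The *cofaces* of $\sigma$ are the members of $P_G^d$ that have $\sigma$ as a face.

**Definition 3.2 ($\mathrm{PWL}_d$).** Start with a constant coloring of $P_G^d$. In each round, replace the color $c(\sigma)$ by an injective hash of $c(\sigma)$ and four multisets:

1. the colors of the faces of $\sigma$;
2. the colors of the cofaces of $\sigma$;
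3. the pairs $(c(\tau),c(\delta))$, where $\delta$ is a coface of $\sigma$ and $\tau\neq\sigma$ is a face of $\delta$;
4. the pairs $(c(\tau),c(\delta))$, where $\delta$ is a face of $\sigma$ and $\tau\ne\sigma$ is a coface of $\delta$.

To compare $G$ and $H$, run this procedure on their disjoint union until the partition into colors is stable. The test *distinguishes* them if some color occurs a different number of times in the two graphs. It *identifies* $G$ if it distinguishes $G$ from every graph not isomorphic to $G$.

Without the bound on the length, this is the PWL test of Anonymous (n.d.). Our proofs also apply to the reduced rule of that paper, which uses only multisets 1 and 3.

### 3.2 Expressive Power

The *circumference* of a graph is the length of a longest cycle, and is $0$ for a forest.

**Theorem 3.3.** *For every $d\ge2$, $\mathrm{PWL}_d$ identifies every graph of circumference at most $d$.*

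**Corollary 3.4.** *PWL distinguishes any two non-isomorphic graphs. It is therefore at least as powerful as every isomorphism-invariant test, and strictly more powerful than $k$-WL for every $k$.*

The order in Theorem 3.3 is best possible.

**Theorem 3.5.** *Let $d\ge2$.*

1. *Some connected planar graph of maximum degree three and circumference $d+1$ is not identified by $\mathrm{PWL}_d$. In particular, $\mathrm{PWL}_{d+1}$ is strictly more powerful than $\mathrm{PWL}_d$.*
2. *Let $\mathcal G$ be a class closed under minors and disjoint unions. Then $\mathrm{PWL}_d$ identifies all members of $\mathcal G$ if and only if no member has a cycle longer than $d$.*

For $d=4$, the two graphs confused in the proof of part 1 are the carbon skeletons of bicyclopentyl and decalin.

### 3.3 Molecular Graphs and PCMP

To include atom types, we give each vertex its label as initial color. All other paths start with one common color.

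**Theorem 3.6.** *Let $d\geq2$, and let $G$ be a connected vertex-labeled graph of circumference at most $d$. If $\mathrm{PWL}_d$ does not distinguish $G$ from a labeled graph $H$, then one of the following holds:*

1. *$G$ and $H$ are isomorphic as labeled graphs;*
2. *$G$ is regular and uses exactly two labels, and $H$ is isomorphic to $G$ with these labels exchanged.*

*The second alternative cannot be omitted, even for untruncated PWL.*

For example, order six identifies every connected, non-regular molecular graph whose cycles have at most six atoms, together with its atom types.

PCMP with sufficiently many layers and injective message, aggregation and update functions refines the PWL coloring (Anonymous, n.d., Theorem C.9). With an injective readout, our identification results therefore hold for such networks. On $N$ vertices with maximum degree $\Delta$, order $d$ uses at most $N(1+\Delta+\dots+\Delta^d)$ cells.

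## 4 Conclusion

Path complexes of order $d$ identify all graphs of circumference at most $d$, and this bound is sharp. The untruncated test is complete. This does not give a polynomial-time isomorphism algorithm, since the full complex can have exponential size. We have not optimized the number of rounds, and we have not treated edge labels.

## References

D. Angluin. Local and global properties in networks of processors. In *STOC*, 1980.

Anonymous. Path complex message passing for molecular property prediction. Manuscript under double-blind review, n.d.

E. Birmelé. Tree-width and circumference of graphs. *Journal of Graph Theory*, 43:24–25, 2003.

C. Bodnar, F. Frasca, N. Otter, Y. G. Wang, P. Liò, G. Montúfar, and M. Bronstein. Weisfeiler and Lehman go cellular: CW networks. In *NeurIPS*, 2021a.

C. Bodnar, F. Frasca, Y. G. Wang, N. Otter, G. Montúfar, P. Liò, and M. Bronstein. Weisfeiler and Lehman go topological: Message passing simplicial networks. In *ICML*, 2021b.

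H. J. Broersma and C. Hoede. Path graphs. *Journal of Graph Theory*, 13:427–444, 1989.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

V. Chvátal and P. Erdős. A note on Hamiltonian circuits. *Discrete Mathematics*, 2:111–113, 1972.

E. D. Demaine, D. Eppstein, A. Hesterberg, K. Jain, A. Lubiw, R. Uehara, and Y. Uno. Reconfiguring undirected paths. arXiv:1905.00518, 2019.

J. Folkman. Regular line-symmetric graphs. *Journal of Combinatorial Theory*, 3:215–232, 1967.

C. D. Godsil. Matchings and walks in graphs. *Journal of Graph Theory*, 5:285–297, 1981.

C. Graziani, T. Drucks, F. Jogl, M. Bianchini, F. Scarselli, and T. Gärtner. The expressive power of path-based graph neural networks. In *ICML*, 2024.

S. Kiefer and D. Neuen. The power of the Weisfeiler-Leman algorithm to decompose graphs. arXiv:1908.05268, 2019.

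X. Li and Y. Liu. Nonexistence of triples of nonisomorphic connected graphs with isomorphic connected $P_3$-graphs. arXiv:0711.3677, 2007.

G. Michel, G. Nikolentzos, J. Lutzeyer, and M. Vazirgiannis. Path neural networks: Expressive and accurate graph neural networks. In *ICML*, 2023.

C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

C. Morris, G. Rattan, S. Kiefer, and S. Ravanbakhsh. SpeqNets: Sparsity-aware permutation-equivariant graph networks. In *ICML*, 2022.

R. Paolino, S. Maskey, P. Welke, and G. Kutyniok. Weisfeiler and Leman go loopy: A new hierarchy for graph representational learning. In *NeurIPS*, 2024.

Q. Truong and P. Chin. Weisfeiler and Lehman go paths: Learning topological features via path complexes. In *AAAI*, 2024.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

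## A Mathematical Analysis of Path Colorings

### A.1 Equitable Colorings

A coloring of $P^d_X$ is *equitable* if the color of a path determines the multiset of its face colors and the multiset of its coface colors. Such a color also determines the length, by induction, since only vertices have no faces. An equitable coloring stays equitable when restricted to a smaller order or to a union of components.

The face relation connects all paths of a connected graph. Hence two components of $X$ that share one color have the same set of colors.

**Lemma A.1.** *Under either update rule, the stable coloring is equitable. It is refined by every equitable coloring that refines the initial coloring.*

*Proof.* Each coface contributes exactly one pair to multiset 3. Both rules therefore read the face and coface multisets, which gives the first claim. An equitable color determines the colors of the faces and cofaces, and also their face and coface multisets. Thus it determines all four multisets, and the second claim follows by induction on the round. □

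For the rest of this appendix, fix an equitable coloring $c$ of $P^d_X$. We write paths with an orientation, although their colors do not depend on it. Adjacency is denoted by $\sim$, and $[\,\cdot\,]$ is the indicator of a statement. For $\rho=v_0\cdots v_n$, put
$$A\rho=v_0\cdots v_{n-1},\qquad B\rho=v_1\cdots v_n,\qquad M\rho=v_1\cdots v_{n-1}.$$
For $n\geq 2$, call $\rho$ *closed* if $v_0\sim v_n$, and *open* otherwise.

If $\rho u$ is a path, then $(B\rho)u$ is a *right slide* of $\rho$. If $u\rho$ is a path, then $u(A\rho)$ is a *left slide*. Let $r(\rho)$ and $\ell(\rho)$ be the numbers of right and left slides. For $1\le n\le d-1$, the slides are the other faces of the cofaces of $\rho$. So $c(\rho)$ determines the multiset of colors of all slides, with left and right taken together.

Let $m(\rho)$ be the number of edges of $X$ with at least one end on $\rho$.

**Lemma A.2.** *For an $n$-path $\rho=v_0\cdots v_n$,*
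$$r(\rho)=m(\rho)-m(A\rho),\qquad \ell(\rho)=m(\rho)-m(B\rho)\qquad(n\ge1),\tag{1}$$
$$[v_0\sim v_n]=m(A\rho)+m(B\rho)-m(\rho)-m(M\rho)\qquad(n\ge2).\tag{2}$$
*If $n\le d-1$, then $c(\rho)$ determines $m(\rho)$.*

*Proof.* The edges that meet $\rho$ but not $A\rho$ are those joining $v_n$ to a vertex outside $\rho$. This and its mirror image give (1). The edges that meet both $A\rho$ and $B\rho$ are those meeting $M\rho$, together with $v_0v_n$ if it is present. Inclusion-exclusion gives (2).

For a vertex, $m$ is the number of cofaces. For $1\le n\le d-1$, the number of cofaces is $2m(\rho)-m(A\rho)-m(B\rho)$. The last claim follows by induction on $n$. □

We may therefore write $m(x)$ when $x$ is the color of a path of length at most $d-1$.

### A.2 Twisted Paths

*Row $k$* of a path or cycle is the sequence of colors $c(v_i\cdots v_{i+k})$ of its consecutive $k$-subpaths. A sequence is *2-periodic* if terms two places apart are equal. It *alternates* if it is 2-periodic and not constant. Two sequences are *exchanged* if they have the forms $x,y,x,\dots$ and $y,x,y,\dots$ with $x\ne y$.

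Let $F(x)$ be the multiset of face colors of a path of color $x$. We use the following observation.

$(*)$ *If both $x,y,x$ and $y,x,y$ occur as consecutive terms of rows with index $k\ge1$, then $F(x)=F(y)$.*

Indeed, each face of the middle subpath is a face of one of the outer subpaths. So $F(x)$ and $F(y)$ contain the same colors, and both are multisets of size two.

**Lemma A.3.** *Let $\rho,\rho'$ be $n$-paths, $1\le n\le d$, with $c(\rho)=c(\rho')$ and $c(A\rho)=c(A\rho')$. Their rows $n$ and $n-1$ are equal. For every $k\le n-2$, their rows $k$ are equal or exchanged.*

*Proof.* The first claim follows from equitability. For the second, use downward induction on $k$, and denote the two rows $k$ by $(a_i)$ and $(a_i')$. The rows $k+1$ are either equal, or exchanged with at least three terms. In both cases, using $(*)$ in the second, we have
$$\{\!\{a_i,a_{i+1}\}\!\}=\{\!\{a'_i,a'_{i+1}\}\!\}\quad\text{for all }i.$$
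If $a_i=a_i'$ for one $i$, this gives equality for all $i$. Otherwise $a_{i+1}=a_i'$ and $a'_{i+1}=a_i$ for all $i$, so the rows are exchanged. □

**Definition A.4 (Twisted path).** Let $2\le n\le d-1$. An $n$-path $\rho$ is *twisted* if it has a *partner*, that is, a path $\rho'$ with $c(\rho')=c(\rho)$ and $c(M\rho')\ne c(M\rho)$.

**Example A.5.** In $K_4$ minus an edge, let $a,a'$ be the vertices of degree three and $b,b'$ the other two. Color the paths by their automorphism orbits, and merge the orbits of $aba'$ and $bab'$. Each of these two paths has two faces in the orbit of $ab$ and two cofaces in the orbit of $aba'b'$. The coloring is therefore equitable. By Lemma A.1, the closed path $aba'$ and the open path $bab'$ have the same stable color.

**Lemma A.6.** *Let $\rho$ be a twisted $n$-path.*

1. *Row $n-2$ of $\rho$ is $x,y,x$ with $x\ne y$, and that of any partner is $y,x,y$. All rows $k\le n-2$ of $\rho$ are 2-periodic.*
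2. *Every slide of $\rho$ is twisted, and its row $n-2$ is $y,x,y$.*
3. *We have $|m(x)-m(y)|\le1$. If $m(x)\ne m(y)$, then $\rho$ has a right slide, and $\rho$ is closed exactly when $m(x)>m(y)$.*

*Proof.* Let $\rho'$ be a partner.

1. Orient $\rho'$ so that $c(A\rho')=c(A\rho)$. By Lemma A.3 the rows $n-2$ are exchanged. If $n\geq3$, then $F(x)=F(y)$ by $(*)$, so row $n-3$ of $\rho$ is 2-periodic. In a 2-periodic row with at least four terms, all colors have the same face multiset, again by $(*)$. The next lower row is then 2-periodic, and we continue downward.

2. Take a coface of $\rho$ and a coface of $\rho'$ of the same color. After reorienting, write them as $\rho u$ and $\rho'u'$. Their other faces $(B\rho)u$ and $(B\rho')u'$ have the same color. The middles of these faces have colors $x$ and $y$, so the faces are partners. Now apply part 1.

3. By (2),
$$[\rho\text{ closed}]-[\rho'\text{ closed}]=m(x)-m(y).$$
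This proves everything except the existence of a right slide. Suppose $m(x)\neq m(y)$, and orient $\rho'$ as in part 1, so that $r(\rho)=r(\rho')$ by (1). One of the two paths is open, and by symmetry we may assume it is $\rho'$. Then
$$r(\rho')=r(B\rho')=m(B\rho')-m(x)=m(B\rho)-m(x)=\ell(B\rho)\ge1,$$
because $\rho$ itself extends $B\rho$ on the left. □

## B Reconstruction from a Longest Cycle

This appendix proves the following statement.

**Proposition B.1.** *Let $G,H$ be connected graphs, where $G$ has circumference $d\ge3$. Let $c$ be an equitable coloring of $P^d_{G\sqcup H}$ under which $G$ and $H$ share a color. Then there is an isomorphism $\varphi:G\to H$ such that either $\varphi$ preserves vertex colors, or $G$ has exactly two vertex colors and $\varphi$ exchanges them.*

We keep these hypotheses throughout the appendix. In particular, the two graphs have the same set of colors.

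The proof has three parts. We first match oriented $(d-1)$-paths of $G$ and $H$ in a way that survives sliding. If some matched pair on a longest cycle also has the same values of $m$ on all subpaths, we extend it to an isomorphism. If there is no such pair, we show that both graphs are cycles with 2-periodic chords, and that a rotation or reflection is an isomorphism.

### B.1 Windows and Detours

A *window* is an oriented $(d-1)$-path, and a *hinge* is an oriented $(d-2)$-path.

**Lemma B.2.** *Every sequence of successive right slides of a window of $G$ is finite. In $G\sqcup H$, the color of a window determines whether it is closed.*

*Proof.* An infinite sequence gives a walk in which any $d+1$ consecutive vertices are distinct. A closest pair of repeated vertices on this walk bounds a cycle longer than $d$, which is impossible.

Suppose that a color contains both closed and open windows. Take a window of this color in $G$, and a window of the same color and the opposite kind. By (2), their middles have different values of $m$. The window in $G$ is thus twisted with $m(x)\ne m(y)$. By parts 2 and 3 of Lemma A.6 it can be slid to the right forever, a contradiction. □

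We may now speak of closed and open window colors. For a hinge $\mu$, let $t(\mu)$ be the number of vertices outside $\mu$ that are adjacent to both of its ends. Then $\mu$ has exactly $t(\mu)$ closed cofaces at each end. Hence $c(\mu)$ determines $t(\mu)$.

A *detour* of a cycle is a path between two of its vertices whose interior is nonempty and avoids the cycle. Part 1 of the next lemma is the classical exchange argument for longest cycles, as in Chvátal & Erdős (1972).

**Lemma B.3.** *Let $\sigma=v_0\cdots v_{d-1}$ be a closed window of $G$, and let $C$ be its cycle, with indices modulo $d$.*

1. *No detour joins consecutive vertices of $C$. For $2\le k\le d-1$, there cannot be both a detour from $v_i$ to $v_{i+k}$ and one from $v_{i+1}$ to $v_{i+k+1}$.*
2. *If one face of $\sigma$ has $t\ge2$, then $d\ge4$ and the other face has $t=1$.*
3. *Let $d\ge4$, and suppose that $\sigma$ has an open slide both of whose faces have $t\ge1$. If it is a right slide, there is a detour from $v_{-1}$ to $v_2$. If it is a left slide, there is a detour from $v_{-3}$ to $v_0$.*

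*Proof.*

1. A detour between consecutive vertices would lengthen $C$. If the interiors of the two given detours meet, there is a detour from $v_i$ to $v_{i+1}$. Otherwise follow the first detour, go backward along $C$ to $v_{i+1}$, follow the second detour, and go forward along $C$ to $v_i$. This cycle is longer than $C$.

2. Both faces have $t\ge1$. If $t(A\sigma)\ge2$, there is a detour from $v_{-2}$ to $v_0$. If $t(B\sigma)\ge2$, there is one from $v_{-1}$ to $v_1$. By part 1 these cannot both exist, and neither exists when $d=3$.

3. Let the right slide be $v_1\cdots v_{d-1}u$. Let $z$ be a common neighbor of $v_2$ and $u$ outside $v_2\cdots v_{d-1}u$. Then $z\ne v_1$ because the slide is open, and $z\ne v_0$ by part 1. So $v_{-1}uzv_2$ is a detour. The other case follows by reversal. □

### B.2 Matched Windows

For a window $\sigma$, let $S^+(\sigma)$ and $S^-(\sigma)$ be the multisets of colors of its right and left slides. For a hinge $\mu$, let $R(\mu)$ and $L(\mu)$ be the multisets of colors of the windows of the form $\mu u$ and $u\mu$, respectively. Each of these multisets has an open part and a closed part. We use two facts.

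- The sum $S^+(\sigma)+S^-(\sigma)$ is determined by $c(\sigma)$, and $R(\mu)+L(\mu)$ is determined by $c(\mu)$.
- If $\sigma=v\mu$ is open, then $S^+(\sigma)=R(\mu)$. If it is closed, then $S^+(\sigma)$ is $R(\mu)$ with one copy of the closed color $c(\mu v)$ removed. The mirror statements relate $S^-$ to $L$.

**Definition B.4 (Matched and faithful pairs).** Windows $\sigma$ of $G$ and $\sigma'$ of $H$ are *matched*, written $\sigma\approx\sigma'$, if
$$c(\sigma)=c(\sigma'),\qquad c(A\sigma)=c(A\sigma'),\qquad S^+(\sigma)=S^+(\sigma').$$
A matched pair is *faithful* if subpaths in corresponding positions have the same value of $m$.

Given the first equality, the other two are equivalent to the same equalities for $B$ and $S^-$. Both notions are therefore preserved when both windows are reversed. By (2), the positionwise map between the windows of a faithful pair is an isomorphism of induced subgraphs.

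**Lemma B.5.** *Let $\sigma\approx\sigma'$, $\mu=B\sigma$ and $\mu'=B\sigma'$. If $\tau=\mu u$ and $\tau'=\mu'u'$ are windows of the same color, then $\tau\approx\tau'$. If $(\sigma,\sigma')$ is faithful, so is $(\tau,\tau')$.*

*Proof.* We have $c(\mu)=c(\mu')$, and hence $c(B\tau)=c(B\tau')$. We must prove $S^-(\tau)=S^-(\tau')$.

The open parts of $R(\mu)$ and $R(\mu')$ agree, since $S^+(\sigma)=S^+(\sigma')$. By subtraction, the open parts of $L(\mu)$ and $L(\mu')$ agree. These are the open parts of $S^-(\tau)$ and $S^-(\tau')$. It remains to compare the closed parts.

*Case 1: $\tau$ is closed.* If $t(\mu)=1$, both closed parts are empty. If $t(\mu)\ge2$, then $t(B\tau')=t(B\tau)=1$ by Lemma B.3(2). Thus $S^+(\tau)$ and $S^+(\tau')$ contain no closed color, and the claim follows by subtraction.

*Case 2: $\tau$ is open.* Now $S^-(\tau)=L(\mu)$ and $S^-(\tau')=L(\mu')$. Three situations are immediate.

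- If $\sigma$ is open, then $R(\mu)=R(\mu')$, and so $L(\mu)=L(\mu')$.
- If $\sigma$ is closed and $t(\mu)=1$, both closed parts consist of $c(\sigma)$ alone.
- If $t(B\tau)=0$, then $S^+(\tau)$ and $S^+(\tau')$ contain no closed color, and we subtract as in Case 1.

In the remaining situation $t(\mu)\ge2$ and $t(B\tau)\ge1$. In particular $d\ge4$. Suppose that $L(\mu)\ne L(\mu')$. Their closed parts have equal size, so some closed color $a$ occurs more often in $L(\mu')$ than in $L(\mu)$. It then occurs more often in $R(\mu)$ than in $R(\mu')$. Hence there are vertices $w,w'$ with
$$a=c(\mu w)=c(w'\mu').$$
Since $\tau'$ is open, $u'\ne w'$, and $\tau'$ is a slide of $w'\mu'$. So $\mu w$ also has a slide of color $c(\tau)$. This slide is open, and both its faces have $t\ge1$.

Write $\mu=v_1\cdots v_{d-1}$ and $w=v_0$. Lemma B.3(3), applied to $\mu w$, gives a detour from $v_0$ to $v_3$ or one from $v_{-2}$ to $v_1$. Also $u\ne w$, so $\tau$ is a right slide of $w\mu$, which gives a detour from $v_{-1}$ to $v_2$. This contradicts Lemma B.3(1) with $k=3$. Therefore $\tau\approx\tau'$.

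Now assume that $(\sigma,\sigma')$ is faithful. By Lemma A.3, corresponding rows of $\tau$ and $\tau'$ are equal or exchanged. The first terms $x,y$ of two exchanged rows come from corresponding subpaths of $\mu$ and $\mu'$, so $m(x)=m(y)$. Hence $(\tau,\tau')$ is faithful. □

**Lemma B.6.**

1. *Every window of $G$ is matched with some window of $H$.*
2. *If $v\mu\approx v'\mu'$ are closed, there are closed windows $\mu u\approx\mu'u'$. If $t(\mu)=1$, then $u=v$ and $u'=v'$.*

*Proof.*

1. By Lemma B.2, we can slide the given window to the right until we reach a window $\tau$ with $r(\tau)=0$. Choose $\tau'$ of the same color in $H$, oriented so that $c(A\tau')=c(A\tau)$. By (1), $r(\tau')=0$, so $\tau\approx\tau'$. Now undo the slides. Each left slide in $G$ can be answered by a left slide of the same color in $H$. Lemma B.5, applied to the reversed windows, keeps the pair matched.

2. If $t(\mu)\ge2$, then $v\mu$ has a closed right slide, and $v'\mu'$ has one of the same color. If $t(\mu)=1$, the only closed cofaces of $\mu$ are $v\mu$ and $\mu v$, and similarly for $\mu'$. Thus $c(\mu v)=c(\mu'v')$. In both cases Lemma B.5 applies. □

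### B.3 Extending a Faithful Pair

The induction in Step 2 below follows the usual depth-first decomposition of a graph along its tree of paths (Godsil, 1981), but retains only the last $d$ vertices of a path.

**Lemma B.7.** *If there is a faithful pair $(\sigma_0,\sigma_0')$ of closed windows, then the conclusion of Proposition B.1 holds.*

*Proof.* We first assign *marks* to the vertices. In $G$, the mark is the color. If the rows $0$ of $\sigma_0,\sigma_0'$ are equal, do the same in $H$. Otherwise these rows are exchanged, with colors $x,y$. In that case, give the vertices of $H$ of color $x$ the mark $y$, those of color $y$ the mark $x$, and all others a new mark not used in $G$. It suffices to find an isomorphism that preserves marks.

Call a faithful pair *good* if corresponding vertices have equal marks. The pair $(\sigma_0,\sigma_0')$ is good, and reversal preserves goodness. So does the step in Lemma B.5. Indeed, the rows $0$ of the new pair are equal or exchanged, and their terms on the old hinges decide which case holds, and with which colors.

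*Step 1: if $\sigma\approx\sigma'$, no component of $G-\sigma$ or $H-\sigma'$ is adjacent to both ends of the deleted window.*

Such a component would put the window on a cycle longer than $d$, along which it could be slid to the right forever. By Lemma B.5, a sequence of right slides in $H$ can be copied in $G$. In either graph we contradict Lemma B.2.

To compare components, let $\rho=v_a\cdots v_b$ be an indexed path, and let $K$ be a component left after deleting its vertices. Decorate each vertex of $K$ with its mark and with the set of indices of its neighbors on $\rho$. The *type* of $K$ is the isomorphism class of this decorated graph. A type *touches* $i$ if $i$ occurs in one of these sets.

*Step 2: for a good pair $(\sigma,\sigma')$, each type touching the last index occurs equally often in $G-\sigma$ and $H-\sigma'$.*

Write $\sigma=v_0\cdots v_{d-1}$. We use induction on the maximum length of a sequence of right slides from $\sigma$. If there is no right slide, no such component exists in either graph.

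Otherwise, pair the right slides $\tau=(B\sigma)u$ bijectively with the right slides $\tau'=(B\sigma')u'$, preserving colors. Each pair $(\tau,\tau')$ is good. Give $u$ and $u'$ the index $d$, and let $K_u$ be the component of $G-\sigma$ containing $u$.

By Step 1, $K_u$ contains no neighbor of $v_0$. The components of $K_u-u$ are therefore exactly the components of $G-\tau$ that touch $d$. Their types, the mark of $u$, and the neighbors of $u$ on $B\sigma$ together determine the type of $K_u$. The same holds in $H$. By induction and goodness, $K_u$ and $K_{u'}$ have the same type.

As $u$ varies, a component is counted once for each of its vertices adjacent to $v_{d-1}$. This positive number depends only on the type. Dividing by it proves Step 2. By reversal, the same statement holds for the first index.

*Step 3: every type occurs equally often in $G-\sigma_0$ and $H-\sigma_0'$.*

By Lemma B.6(2), we can continue $(\sigma_0,\sigma_0')$ to good pairs of closed windows
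$$\sigma_j=v_j\cdots v_{j+d-1},\qquad \sigma_j'=v'_j\cdots v'_{j+d-1}\qquad(0\le j\le d).$$
Here the indices are integers and are not reduced modulo $d$. For two paths with the same indices, let $D(\rho,\rho')$ assign to each type its multiplicity in $G-\rho$ minus its multiplicity in $H-\rho'$.

Fix $j<d$, and put $\mu=B\sigma_j=A\sigma_{j+1}$ and $\mu'=B\sigma'_j$. One component of $G-\mu$ consists of $v_j$ and all components of $G-\sigma_j$ that touch $j$. By Step 2 and goodness, it has the same type as its counterpart in $H-\mu'$. The other components of $G-\mu$ are those of $G-\sigma_j$ that do not touch $j$, with unchanged types, and likewise in $H$. Since $D(\sigma_j,\sigma_j')$ vanishes on types touching $j$, we obtain $D(\sigma_j,\sigma_j')=D(\mu,\mu')$.

The same argument at the last vertex of $\sigma_{j+1}$ gives $D(\mu,\mu')=D(\sigma_{j+1},\sigma_{j+1}')$. Consequently
$$D(\sigma_0,\sigma_0')=D(\sigma_d,\sigma_d').$$
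The left side is supported on types with indices in $[0,d-1]$, and the right side on types with indices in $[d,2d-1]$. Every component touches some index, because $G$ and $H$ are connected. The two supports are thus disjoint, so both sides vanish.

The positionwise map from $\sigma_0$ to $\sigma_0'$ now extends, component by component, to an isomorphism that preserves marks. □

### B.4 Unbalanced Cycles

Call a twisted $n$-path *unbalanced* if $m$ is not constant on one of its rows $k$ with $k\le n-2$ and $k\equiv n\pmod2$.

The *chord sequence of span $s$* of a path or cycle is $([v_i\sim v_{i+s}])_i$. On a cycle $v_0\cdots v_{d-1}$, with indices modulo $d$, write $m_k(i)=m(v_i\cdots v_{i+k})$. Equation (2) becomes
$$[v_i\sim v_{i+s}]=m_{s-1}(i)+m_{s-1}(i+1)-m_s(i)-m_{s-2}(i+1)\qquad(2\le s\le d-1).\tag{3}$$

**Lemma B.8.** *Let $C=v_0\cdots v_{d-1}$ be a longest cycle of $G$, and let $2\le n\le d-1$. Suppose that all $n$-subpaths of $C$ are unbalanced. Then $d$ is even, $V(G)=V(C)$, and $m_k$ is constant for $n-1\le k\le d-1$.*

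*Proof.* By Lemma A.6(1), the rows $k\le n-2$ of $C$ are 2-periodic, and row $n-2$ alternates between two colors $x,y$. So $d$ is even.

Let $\mathcal T$ consist of the $n$-subpaths of $C$ and all paths obtained from them by repeated slides, in either orientation. All its members are twisted, by Lemma A.6(2). Call a span $s\in[2,n]$ *alternating* if its chord sequence alternates on $C$ and on every $(n+1)$-path with a face in $\mathcal T$.

*Step 1: alternating spans exist.*

First, a span $s\le n-2$ is alternating whenever its chord sequence on $C$ is not constant. Indeed, by (2) and Lemma A.6(1), the sequence is 2-periodic on $C$ and on each member of $\mathcal T$. A path and its slide share $n-s\ge2$ consecutive terms, so alternation passes to slides.

Let $k\le n-2$ be largest such that $k\equiv n\pmod 2$ and $m_k$ is not constant. Put $s_0=k+2$. We claim that $s_0$ is alternating.

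If $s_0\le n-2$, then in (3) the first three terms have a constant sum and the last term is not constant. The previous remark applies. If $s_0=n$, then $m(x)\ne m(y)$. By Lemma A.6(3), exactly one of the patterns $x,y,x$ and $y,x,y$ gives closed paths in $\mathcal T$. These patterns alternate along $C$ and under slides, which proves the claim.

*Step 2: outside neighbors force chords.*

Let $Z=z_0z_1\cdots$ be either $C$ or a cycle with at least $n+2$ vertices whose $n$-subpaths lie in $\mathcal T$. Let $s$ be an alternating span, so that its chord sequence alternates on $Z$. We claim that
$$z_i\text{ has a neighbor outside }Z\quad\Longrightarrow\quad z_i\sim z_{i+s}\ \text{ and }\ z_i\sim z_{i-s}.\tag{4}$$
Let $u$ be such a neighbor, and suppose $z_i\not\sim z_{i+s}$. Alternation on the path $uz_i\cdots z_{i+n}$ gives $u\sim z_{i+s-1}$. Alternation on $Z$ gives $z_{i-1}\sim z_{i+s-1}$. Now consider the $(n+1)$-path
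$$z_{i+s-1-n}\cdots z_{i+s-1}\,u.$$
It has a face in $\mathcal T$. The last two terms of its chord sequence are $[z_{i-1}\sim z_{i+s-1}]$ and $[z_i\sim u]$. Both equal $1$, a contradiction. The second half of (4) follows by reversal.

*Step 3: $v_i\not\sim v_{i+j}$ whenever $n+1\le j\le d-2$.*

Otherwise $Z=v_i\cdots v_{i+j}$ is a cycle with at least $n+2$ vertices. Its $n$-subpaths are connected by slides and include a subpath of $C$, so they lie in $\mathcal T$. The consecutive vertices $v_{i+j}$ and $v_i$ of $Z$ have the neighbors $v_{i+j+1}$ and $v_{i-1}$ outside $Z$. By (4), two consecutive terms of the chord sequence of span $s_0$ on $Z$ equal $1$. This contradicts alternation.

*Step 4: $V(G)=V(C)$.*

Suppose not. Since $G$ is connected, we may assume that $v_0$ has $q\ge1$ neighbors outside $C$. By (4), $v_{-s_0}\sim v_0\sim v_{s_0}$. Alternation forces $s_0$ to be even. Hence $n$ is even, and $n\le d-2$. It also follows from (4) that no vertex of odd index has a neighbor outside $C$.

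For $\rho=v_0\cdots v_{n-1}$, Step 3 now gives
$$\ell(\rho)=1+q+[v_0\sim v_n],\qquad r(\rho)=1+[v_{-1}\sim v_{n-1}].$$
By (1),
$$q+[v_0\sim v_n]-[v_{-1}\sim v_{n-1}]=m_{n-2}(0)-m_{n-2}(1).\tag{5}$$
If $s_0=n$, the left side is $q+1\ge2$, contrary to Lemma A.6(3).

If $s_0\le n-2$, the right side of (5) is zero. Thus $v_0\not\sim v_n$ and $v_{-1}\sim v_{n-1}$. Step 3, applied to the chord from $v_{s_0}$ to $v_d=v_0$, gives $d-s_0\le n$. Hence $s_1=d-n$ satisfies $2\le s_1\le s_0\le n-2$. Its chord sequence on $C$ is not constant, since $v_{n-1}\sim v_{d-1}$ and $v_n\not\sim v_d$. By Step 1, $s_1$ is alternating. Then (4) gives $v_0\sim v_{-s_1}=v_n$, a contradiction.

*Step 5: $m_k$ is constant for $k\geq n-1$.*

By Steps 3 and 4, a $j$-subpath of $C$ has $\ell=r=1$ for $n\le j\le d-2$, and $\ell=r=0$ for $j=d-1$. By (1), $m_{j-1}$ is constant for all these $j$. Finally, $m_{d-1}=|E(G)|$. □

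**Proof of Proposition B.1.** By Lemma B.7, we may assume that no pair of closed windows is faithful. Let $C=v_0\cdots v_{d-1}$ be a longest cycle of $G$.

*For some $n$, all $n$-subpaths of $C$ are unbalanced.* Take a window $\sigma$ of $C$ and, by Lemma B.6(1), a matched window $\sigma'$. The pair is not faithful. By Lemma A.3, for some $k\le d-3$ the rows $k$ are exchanged and $m$ is not constant on them.

Let $j>k$ be least such that $j\equiv k\pmod2$ and the rows $j$ are equal. Then $j\le d-1$, and the rows $j-2$ are exchanged. So all $j$-subpaths of $\sigma$ are twisted and unbalanced.

If $j\le d-2$, all $j$-subpaths of $C$ are connected by slides. They are then twisted, row $k$ of $C$ is 2-periodic, and they are all unbalanced. If instead $j=d-1$ for every choice of $\sigma$, all $(d-1)$-subpaths of $C$ are unbalanced. This proves the claim. From now on, let $n$ be the least value for which it holds.

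*Both graphs have $d$ vertices.* By Lemma B.8, $V(G)=V(C)$, so every hinge of $C$ has $t=1$. By Lemma B.6, $H$ has a cycle $C'=v_0'\cdots v'_{d-1}$ whose windows are matched with the corresponding windows of $C$. No window of $C$ has a slide, so no window of $C'$ has one. Since $H$ is connected, $V(H)=V(C')$.

*The values of $m$ differ by a shift that depends only on the parity of the row.* Let $c_k(i)$ and $c_k'(i)$ denote the rows of $C$ and $C'$, and put $m'_k(i)=m(c_k'(i))$. Apply Lemma A.3 to each pair of corresponding windows. The rows $d-1$ are equal, and in every lower row consecutive windows overlap. So for each $k$ there is an $e\in\{0,1\}$ with
$$c_k'(i)=c_k(i+e)\quad\text{for all }i.\tag{6}$$
By Lemmas A.6(1) and B.8, every $m_k$ is 2-periodic, and it is constant for $k\ge n-1$.

Fix a parity $p\in\{0,1\}$. We show that there is an $e_p\in\{0,1\}$ such that
$$m_k'(i)=m_k(i+e_p)\quad\text{for all }i\text{ and all }k\equiv p\pmod 2.\tag{7}$$
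If $m_k$ is constant, (6) shows that either shift works for this $k$. Suppose that some $m_k$ with $k\equiv p$ is not constant. Let $k_0$ and $k_1\le n-2$ be the least and greatest such indices, and choose $e_p$ so that (6) holds for $k_1$.

Let $j\equiv p$ with $k_0+2\le j\le k_1$. No $j$-subpath of $C$ is twisted. Otherwise all of them would be twisted, by sliding, and all would be unbalanced, because of row $k_0$. This would contradict the minimality of $n$. Therefore the color of a $j$-subpath of $C$ determines the color of its middle, and (6) for $j$ implies (6) for $j-2$ with the same shift. Descending from $k_1$ to $k_0$ proves (7).

*The isomorphism.* The sum $m_{s-1}(i)+m_{s-1}(i+1)$ does not depend on $i$. Hence (3) and (7) give
$$v_i'\sim v'_{i+s}\iff v_{i+e_p}\sim v_{i+e_p+s}\qquad(2\le s\le d-1,\ \ p\equiv s\!\!\pmod 2).$$
By (3), the truth of $v_i\sim v_{i+s}$ depends only on $s$ and the parity of $i$.

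If $e_0=e_1$, then $v_i'\mapsto v_{i+e_0}$ is an isomorphism from $H$ to $G$. If $e_0\ne e_1$, take $v_i'\mapsto v_{e_0-i}$. This map sends the pair of span $s$ starting at $i$ to the pair of span $s$ starting at $e_0-i-s$. Since $e_0-i-s\equiv i+e_p\pmod2$, it is an isomorphism.

The rows $0$ of $C$ and $C'$ are 2-periodic, and they are equal or exchanged. So this isomorphism either preserves the vertex colors or exchanges the two of them. Its inverse is the required map $\varphi$. □

## C Proof of Main Results

We first treat trees, by the standard covering argument (Angluin, 1980).

**Lemma C.1.** *Let $d\ge2$, and let $G,H$ be connected graphs, where $G$ has circumference at most $d$. If they share a color under an equitable coloring of $P^d_{G\sqcup H}$, then the conclusion of Proposition B.1 holds.*

*Proof.* The two graphs share all colors. If $G$ has a cycle, restrict the coloring to the order equal to its circumference and apply Proposition B.1.

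Suppose that $G$ is a tree. The color of a vertex determines the multiset of colors of its neighbors, through the faces of its incident edges. Map a root of $G$ to a vertex of $H$ of the same color. Proceeding away from the root, extend this to a color-preserving homomorphism $\varphi$ that is bijective on each neighborhood.

The map $\varphi$ is onto, since $H$ is connected. A cycle of $H$ would lift to an infinite non-backtracking walk in a finite tree, so $H$ is a tree. A path between two distinct vertices with the same image would map to a closed non-backtracking walk in $H$. Thus $\varphi$ is injective, and it is an isomorphism. □

**Proof of Theorem 3.3.** Suppose that $G$ has circumference at most $d$ and is not distinguished from $H$. By Lemma A.1, the stable coloring is equitable. Group the components of $G\sqcup H$ by their sets of colors, which are equal or disjoint.

The color histograms agree, so each group has equally many vertices in $G$ and in $H$. In particular, each group contains a component of $G$. By Lemma C.1, all members of the group are isomorphic to that component. Each group therefore has equally many components in $G$ and in $H$, and $G\cong H$. □

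**Proof of Corollary 3.4.** For two given graphs, choose $d\ge2$ at least as large as both numbers of vertices. On these graphs PWL equals $\mathrm{PWL}_d$, and Theorem 3.3 applies. For every $k$ there are non-isomorphic graphs that $k$-WL does not distinguish (Cai et al., 1992), which gives strictness. □

**Proof of Theorem 3.5.** We use familiar WL-equivalent pairs. Similar pairs separate the levels of other local hierarchies (Morris et al., 2022).

Put $q=d+1$. Let $G$ consist of two $q$-cycles, each numbered cyclically by $\mathbb Z_q$, and an edge between the two vertices numbered $0$. Let $H$ be a $2q$-cycle, numbered cyclically modulo $q$, with a chord between the two vertices numbered $0$. The graph $G$ is connected and planar, with maximum degree three and circumference $d+1$. It has a bridge and $H$ does not, so $G\not\cong H$.

In both graphs each number occurs twice. A vertex numbered $i$ has one neighbor numbered $i-1$ and one numbered $i+1$. If $i=0$, it also has one neighbor numbered $0$. Neither graph has a cycle of length at most $d$, so the paths of length at most $d$ are exactly the non-backtracking walks of those lengths.

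Color each path by its sequence of numbers, up to reversal. By the preceding description, this coloring is equitable and each color occurs equally often in $G$ and $H$. By Lemma A.1, $\mathrm{PWL}_d$ does not distinguish the two graphs.

By Theorem 3.3, $\mathrm{PWL}_{d+1}$ does distinguish them. Moreover, its stable coloring on any graph restricts to an equitable coloring of order $d$. So it is at least as powerful as $\mathrm{PWL}_d$, by Lemma A.1. This proves part 1.

Sufficiency in part 2 is Theorem 3.3. Conversely, if a member of $\mathcal G$ has a cycle longer than $d$, then $\mathcal G$ contains the disjoint union of two $q$-cycles. The argument above, without the edges between the vertices numbered $0$, shows that $\mathrm{PWL}_d$ does not distinguish this graph from the $2q$-cycle. □

**Proof of Theorem 3.6.** Some component of $H$ shares a stable color with $G$. By Lemma C.1, it is isomorphic to $G$. The graphs have equally many vertices, so this component is all of $H$.

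The stable colors determine the labels. If the isomorphism from Lemma C.1 preserves colors, or exchanges two colors with the same label, the first alternative holds. Otherwise $G$ has exactly two vertex colors, they carry different labels, and the isomorphism exchanges them. Colors determine degrees and isomorphisms preserve degrees, so $G$ is regular. This is the second alternative.

For the last claim, take a connected regular graph $X$ that is edge-transitive but not vertex-transitive. Folkman (1967) constructed one on 20 vertices. It is bipartite, and its two sides are its vertex orbits and have equal size. Label the sides $a,b$ to obtain $G$, and $b,a$ to obtain $H$. These labeled graphs are not isomorphic, because no automorphism of $X$ exchanges the sides.

In both graphs, color each vertex by its label and each path of positive length by its orbit under $\operatorname{Aut}(X)$. All edges have one color, with face colors $\{\!\{a,b\}\!\}$, and all vertices have the same number of incident edges. The remaining face and coface multisets are constant on orbits. The coloring is therefore equitable, it refines the initial coloring, and its histograms on $G$ and $H$ agree. By Lemma A.1, PWL of no order distinguishes $G$ from $H$. □
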